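# Receive-Only Over-the-Air Aggregation for Federated Learning with Outdated Channel Feedback: Logarithmic Latency at Any Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air aggregation in federated learning (FL) normally requires each device to know its current uplink channel. We show that completely outdated channel knowledge is enough at any fixed signal-to-noise ratio (SNR). We consider $K$ devices, Rayleigh fading that is independent across devices and rounds, perfect channel knowledge at the base station, and error-free downlink signaling. We give an analog scheme that uses a fixed receive beamformer and returns one past channel gain per round to each device. It recovers the average of $K$ bounded model entries within $K^{-c}$, with probability tending to one, in $(\tau(c)+o(1))\ln K$ rounds. The constant $\tau(c)$ is given by fractional moments of a Gaussian variable. Apart from pilots and feedback, each entry takes polylogarithmically many channel uses per round under a peak power constraint, and a constant number under an average constraint if $c<1$. We prove that $\tau(c)$ is optimal among all nonlinear schemes with unlimited causal feedback, provided that the numbers of antennas and of jointly coded channel uses are $K^{o(1)}$. Without feedback, polynomially many channel uses are necessary. With an error-free downlink and high probability, the scheme reproduces ideal fixed-point FL training exactly.

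## I. Introduction

In federated learning (FL), a server repeatedly averages model updates computed by many devices [2]. When the server is a base station (BS), sending these updates over orthogonal channels takes resources that grow nearly linearly with the number of devices $K$. Over-the-air aggregation avoids this growth by letting the multiple access channel add the signals [3], [4]. However, each device must cancel the phase of its channel before it transmits. This requires channel state information (CSI) that is still valid when it is used.

Zhang, Dong, Liang, Afana, and Ahmed [1] treat the downlink and uplink of wireless FL as one round trip over time-varying channels. They compare a design in which the BS sends current CSI to the devices with a design that uses receive beamforming only. In their simulations, the first nearly matches error-free FL, while the second falls well behind at low SNR. This raises a basic question. Can a joint downlink-uplink design keep the scalability of over-the-air aggregation when no device ever knows its current channel, and how many round trips does it need?

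Existing designs without transmitter CSI mostly average out the fading. Blind FL [5] uses many BS antennas, and its interference variance is inversely proportional to their number. Noncoherent schemes [6]–[8] encode the updates in the received energy, and their error decreases only polynomially with the number of independent observations. Compute-and-forward [9] needs no transmitter CSI, but the combination it decodes efficiently is dictated by the channel. Feedback-based distributed beamforming [10] learns the phases gradually, so it needs a slowly varying channel.

Maddah-Ali and Tse [11] discovered that completely outdated CSI increases the degrees of freedom of the multi-antenna broadcast channel. The degrees of freedom of over-the-air computation with current CSI are studied in [12]. In such results, the SNR tends to infinity for a fixed network. We consider the opposite regime, in which the SNR is fixed and the number of devices grows. To our knowledge, no earlier scheme in this regime attains polynomially small aggregation error with polylogarithmically many channel uses and only outdated CSI.

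### A. Contributions

We assume independent Rayleigh block fading, perfect CSI at the BS, and error-free downlink signaling. Channel uses are counted without pilots and feedback, which are shared by all model entries.

- We propose modulo residual aggregation (MRA). At any fixed SNR, it attains error $K^{-c}$ in $O(\log K)$ rounds. It works with one BS antenna, does not code across model entries, and gives each device only its own past gains.

- We determine the optimal number of rounds to first order. MRA succeeds with $(\tau(c)+o(1))\ln K$ rounds. With a constant fraction fewer, every scheme fails on some input with probability tending to one. This converse allows nonlinear processing and unlimited causal feedback. It requires the numbers of antennas and of jointly coded channel uses to be $K^{o(1)}$.

- For $0<c<1$, a fixed number of antennas, and a fixed average power, aggregating one entry within $K^{-c}$ takes $\Theta(\log K)$ channel uses with outdated feedback. It takes $\Omega(K^c/\log K)$ without feedback.

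- Under a peak power constraint and with an error-free model broadcast, MRA reproduces an entire fixed-point FL training run with high probability. No assumption on the loss functions is needed.

Several ingredients come from earlier work. The moment contraction of a scalar system with a random input gain is the subject of the control capacity of Ranade and Sahai [13]. Keeping a residual at the transmitter is error feedback [14]. Modulo operations are used to limit power in feedback communication in [15], and successive unwrapping is familiar from phase estimation [16]. The converse uses characteristic functions in the manner of Halász [17], and a regularized potential of the type used in online learning [18]. What is new is their use for aggregation, and the proof that one scalar control problem determines the optimal latency.

### B. Organization and Notation

Section II gives the system model, and Section III describes MRA. Section IV analyzes the aggregation latency and states the main theorem. Section V applies the scheme to FL training. Section VI discusses constants and limitations, and Section VII concludes. The longer proofs are in the appendices.

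*Notation:* The symbol $\xi$ denotes a standard real Gaussian variable. For $Q>0$, $[z]_Q$ is the representative of $z$ modulo $Q$ in $[-Q/2,Q/2)$, so $|[z]_Q|\le |z|$. The distance from $z$ to the nearest integer is $\|z\|_{\mathbb T}$.

## II. System Model

### A. FL System

The devices train a model with $D$ parameters. In each global iteration, the BS broadcasts the model, the devices compute local updates, and the BS needs their weighted average. We absorb the weights and a common scale into the updates, and focus on one model entry. Device $k$ holds an arbitrary value $s_k\in[-1,1]$, and the BS wants

$$\bar s=\frac1K\sum_{k=1}^K s_k .$$

One aggregation may take several communication rounds, indexed by $t=1,\dots,R$.

### B. Wireless Communication Model

The BS has $N$ antennas and each device has one. In round $t$, device $k$ sends $\mathbf x_{k,t}\in\mathbb C^B$ over $B$ channel uses. The BS receives

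$$\mathbf Y_t=\sum_{k=1}^K \mathbf g_{k,t}\mathbf x_{k,t}^{\mathsf T}+\mathbf Z_t\in\mathbb C^{N\times B}. \tag{1}$$

**Assumption 1.** The channels $\mathbf g_{k,t}\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$ are independent over $k$ and $t$, and are known at the BS. The noise entries are independent $\mathcal{CN}(0,1)$ variables, independent of the channels.

**Assumption 2.** The downlink is error-free but delayed by one round. Thus $\mathbf x_{k,t}$ may be any function of $s_k$, the channels and received signals of rounds $1,\dots,t-1$, and randomness shared by all parties.

Under these assumptions, the feedback is independent of the channel on which a device next transmits.

The *average* power constraint is $\mathbb E\|\mathbf x_{k,t}\|^2\le BP$ for all $k$, $t$, and all inputs. The stronger *peak* constraint requires every transmitted symbol to have squared magnitude at most $P$.

The BS forms an estimate $\hat s$ from all its information. A scheme is *$(\varepsilon,\delta)$-accurate* if $\Pr(|\hat s-\bar s|>\varepsilon)\le\delta$ for every input in $[-1,1]^K$.

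**Remark 1.** A scheme that codes a block of entries jointly becomes a scheme for one entry when the other entries are fixed. Our lower bounds therefore apply to it, with $B$ counting the channel uses per round of the whole block.

## III. Downlink-Uplink Analog Transmission with Modulo Residuals

MRA runs among $M\le K$ participating devices, and the others stay silent. Sums over $k$ in this section run over the participants, and $\Sigma=\sum_k s_k$.

The scheme uses $L$ parallel *lanes*, each occupying $n$ channel uses per round, so $B=Ln$. Its other parameters are a step size $\alpha>0$, gains $a_{\ell,t}>0$, and numbers

$$Q_1\ge Q_2\ge\dots\ge Q_{L+1}>0,\qquad Q_1>4M .$$

Lane $\ell$ has modulus $Q_\ell$, and $Q_{L+1}$ sets the final accuracy. The BS fixes any unit-norm receive beamformer $\mathbf w$. The effective gains

$$\xi_{k,t}=\sqrt2\,\mathrm{Re}\{\mathbf w^{\mathsf H}\mathbf g_{k,t}\}$$

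are independent standard Gaussian variables.

### A. Uplink Transmission of Residuals

Device $k$ keeps one residual per lane, starting from $r^\ell_{k,0}=[s_k]_{Q_\ell}$. In round $t$, it sends the real symbol $a_{\ell,t}r^\ell_{k,t-1}$ in each channel use of lane $\ell$. The BS averages the $n$ received vectors and applies $\sqrt2\,\mathrm{Re}\{\mathbf w^{\mathsf H}(\cdot)\}$. This gives

$$v_{\ell,t}=a_{\ell,t}\sum_k\xi_{k,t}r^\ell_{k,t-1}+z_{\ell,t},\qquad z_{\ell,t}\sim\mathcal N(0,1/n).$$

Over the $R$ rounds, the BS accumulates $A_\ell=\sum_{t}\alpha v_{\ell,t}/a_{\ell,t}$.

### B. Downlink Feedback and Residual Update

After round $t$, the BS sends $\xi_{k,t}$ to device $k$. The device now knows what it added to the accumulator, and subtracts that amount:

$$r^\ell_{k,t}=\big[(1-\alpha\xi_{k,t})\,r^\ell_{k,t-1}\big]_{Q_\ell}. \tag{2}$$

Telescoping (2) over the rounds and summing over the devices gives the round-trip equation

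$$A_\ell\equiv\Sigma+e_\ell \pmod{Q_\ell},\qquad e_\ell=-\sum_k r^\ell_{k,R}+\sum_{t=1}^R\frac{\alpha z_{\ell,t}}{a_{\ell,t}} . \tag{3}$$

The last sum in (3) is a centered Gaussian variable with variance

$$\sigma_\ell^2=\frac{\alpha^2}{n}\sum_{t=1}^R a_{\ell,t}^{-2}. \tag{4}$$

### C. Recovery of the Aggregate

The BS sets $\hat\Sigma_0=0$ and computes

$$\hat\Sigma_\ell=\hat\Sigma_{\ell-1}+\big[A_\ell-\hat\Sigma_{\ell-1}\big]_{Q_\ell},\qquad \ell=1,\dots,L. \tag{5}$$

Its estimate of $\Sigma$ is $\hat\Sigma_L$.

**Remark 2.** Each transmission moves the accumulator in the wrong direction with probability $1/2$. Without the modulo operation, the residual would be a martingale whose second moment grows as $(1+\alpha^2)^t$. For small $\alpha$, its moments of order $p<1$ nevertheless decay geometrically, because its mean is carried by rare large excursions. The modulo operation removes these excursions.

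**Remark 3.** It matters that the BS keeps only the real part. Suppose two parameters are packed into one complex symbol, as in [1]. The multiplier in (2) then becomes $1-\alpha g$ with $g$ circularly symmetric. Since $|1-z|^p$ is subharmonic, $\mathbb E|1-\alpha g|^p\ge1$ for every $p>0$, and the contraction is lost.

## IV. Optimal Aggregation Latency

### A. Formulation

We seek the least number of rounds that gives error $\varepsilon=K^{-c}$. The value $c=1/2$ corresponds to the statistical error of averaging $K$ independent stochastic gradients. The value $c=1$ corresponds to analog aggregation at fixed SNR with perfectly aligned unit gains.

Define

$$\gamma(p)=-\ln\inf_{\alpha\ge0}\mathbb E|1-\alpha\xi|^p,\qquad 0\le p\le2 .$$

Up to normalization, this is a moment control capacity in the sense of [13].

**Lemma 1.** *We have $0\le\gamma\le\ln2$. Moreover, $\gamma(p)>0$ for $0<p<1$, and $\gamma(p)=0$ otherwise.*

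*Proof:* The choice $\alpha=0$ gives $\gamma\ge0$. The event $\xi\le0$ gives $\mathbb E|1-\alpha\xi|^p\ge1/2$. The case $p=0$ is trivial, and the case $p\ge1$ follows from Jensen's inequality. For $0<p<1$, the expansion $|1-z|^p=1-pz-\frac{p(1-p)}2z^2+O(|z|^3)$ holds uniformly on $\mathbb R$. Hence $\mathbb E|1-\alpha\xi|^p=1-\frac{p(1-p)}2\alpha^2+O(\alpha^3)$, which is below one for small $\alpha>0$. ∎

By Lemma 1, the following constant is positive and finite for every $c>0$:

$$\tau(c)=\inf_{0<p<1}\frac{(1-p)\min\{2c,1\}+p\min\{c,1\}}{\gamma(p)} . \tag{6}$$

### B. Error Analysis of MRA

**Proposition 1.** *Let $0<p<1$ and $\rho=\mathbb E|1-\alpha\xi|^p$. Under Assumptions 1 and 2, MRA satisfies $\mathbb E|r^\ell_{k,t}|^p\le\rho^t$ and*

$$\Pr\Big(|\hat\Sigma_L-\Sigma|\ge\frac{Q_{L+1}}4\Big)\le M\rho^R\Big(\frac8{Q_{L+1}}\Big)^{p}+\sum_{\ell=1}^L2\exp\Big(-\frac{Q_{\ell+1}^2}{128\sigma_\ell^2}\Big). \tag{7}$$

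*The first term bounds an event that depends only on the channels. It is therefore counted once when several sums are computed over the same fading blocks.*

*Proof:* See Appendix A. ∎

We use two designs.

1) *Peak power design.* Take $Q_{\ell+1}=Q_\ell/2$ and $a_{\ell,t}=2\sqrt P/Q_\ell$. The peak constraint holds because $|r^\ell_{k,t}|\le Q_\ell/2$. By (4), the sum in (7) equals

$$2L\exp\Big(-\frac{Pn}{128\alpha^2R}\Big). \tag{8}$$

2) *Average power design.* Suppose $\rho<1$ and $Q_{L+1}>1$. Take

$$n=1,\qquad Q_{\ell+1}=Q_\ell^{1-p/4},\qquad a_{\ell,t}^2=PQ_\ell^{p-2}\rho^{1-t}.$$

The average constraint holds because $\mathbb E(r^\ell_{k,t-1})^2\le Q_\ell^{2-p}\rho^{t-1}$. By (4), $\sigma_\ell^2\le\alpha^2Q_\ell^{2-p}/(P(1-\rho))$. Hence the sum in (7) is at most

$$2L\exp\Big(-\frac{P(1-\rho)\,Q_{L+1}^{p/2}}{128\alpha^2}\Big). \tag{9}$$

### C. Lower Bound for Arbitrary Schemes

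A general scheme need not keep residuals or use a modulus. We show that it must still solve the same control problem. Define

$$J_0(r)=\|r\|_{\mathbb T}^2,\qquad J_t(r)=\inf_{u\ge0}\mathbb E\,J_{t-1}(r-u\xi). \tag{10}$$

Thus $J_t(r)$ is the least mean squared distance to the integers after $t$ Gaussian steps whose sizes are chosen adaptively. Each $J_t$ is 1-Lipschitz and takes values in $[0,1/4]$.

**Lemma 2.** *Consider any scheme that satisfies Assumptions 1 and 2 and the average power constraint. For an integer $1\le M\le K$ and $0<\omega_0\le1/2$, let*

$$\bar J=\inf_{\omega_0\le|\omega|\le1/2}J_R(\omega),\qquad V=NBR\,\ln\big(eK(1+KP)\big).$$

*Then, for every $\varepsilon>0$, some input satisfies*

$$\Pr(|\hat s-\bar s|\le\varepsilon)\le\frac1K+(4M\varepsilon+1)\big(2\omega_0+e^{V-2M\bar J}\big). \tag{11}$$

*If the scheme uses no feedback, then $J_R$ may be replaced by $J_1$.*

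*Proof:* See Appendix B. ∎

The next lemma shows that adapting the step size in (2) cannot improve the exponential rate.

**Lemma 3.** *For every $\eta>0$, there is $C_\eta>0$ such that, for all $R\ge1$ and $0<|r|\le1/2$,*

$$J_R(r)\ge C_\eta\,e^{-\eta R}\inf_{0\le p\le2}|r|^p e^{-\gamma(p)R}. \tag{12}$$

*Proof:* See Appendix C. ∎

### D. The Latency Threshold

Proposition 1 and Lemmas 2 and 3 give our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $c>0$ and $0<\beta<1$, and let $K\to\infty$.*

*(a) For every fixed $P>0$ and any $N\ge1$, there is a $(K^{-c},o(1))$-accurate scheme based on MRA with*

$$R=\lceil(1+\beta)\,\tau(c)\ln K\rceil .$$

*It uses $B=O(\log^4K)$ under the peak constraint. If $c<1$, then $B=O(1)$ suffices under the average constraint. The implied constants depend only on $c$, $\beta$, and $P$.*

*(b) Suppose that $NB\ln(2+P)=K^{o(1)}$ and*

$$R\le(1-\beta)\,\tau(c)\ln K .$$

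*Then every scheme that satisfies the average constraint has an input for which $\Pr(|\hat s-\bar s|\le K^{-c})=o(1)$.*

*Proof:* See Appendix D. ∎

**Corollary 1.** *Fix $N$, $P$, and $0<c<1$. Under Assumptions 1 and 2 and the average constraint, the least number of channel uses $BR$ of a $(K^{-c},1/2)$-accurate scheme is $\Theta(\log K)$. For schemes without feedback, it is $\Omega(K^c/\log K)$.*

*Proof:* See Appendix E. ∎

**Remark 4.** Within the range of Theorem 1(b), the leading term of the latency is not improved by optimizing the receive beamformer, by raising the power to any polynomial in $K$, or by feeding back more than one scalar per device. Also, $\tau(c)$ is constant for $c\ge1$. Once there are enough rounds for error $1/K$, every polynomial accuracy is available with the same leading term.

## V. Federated Learning with Exact Aggregation

Suppose that the weighted local updates are stored as $W$-bit fixed-point numbers on a common grid. We apply the peak power design separately to each bit position of each model entry, with

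$$M=K,\qquad Q_{L+1}=2,\qquad L=\lfloor\log_2(2K)\rfloor+1 . \tag{13}$$

Then $Q_1=2^{L+1}>4K$. Each sum of bits is an integer, and outside the event in (7) its error is below $1/2$. Rounding therefore recovers it exactly.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let the model broadcast be error-free. Consider any FL algorithm with $T$ global iterations in which the server uses only the sum of the $W$-bit local updates. For $P>0$ and $0<\delta<1$, use (13) with $\alpha=1/\sqrt2$ and*

$$R=\Big\lceil31\ln\frac{4KT}\delta\Big\rceil,\qquad n=\Big\lceil\frac{64R}P\ln\frac{4LWDT}\delta\Big\rceil .$$

*Then, with probability at least $1-\delta$, all $T$ global models equal those obtained over an error-free uplink. Each global iteration takes $R$ rounds and $WLnR$ channel uses per model entry, under the peak constraint.*

*Proof:* See Appendix E. ∎

The number of rounds does not depend on the model size, the word length, or the SNR. Any high-probability convergence guarantee for the underlying fixed-point algorithm carries over, with failure probability increased by at most $\delta$.

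**Remark 5.** The peak power design tolerates estimated channels. Orthogonal pilots of length $Kn$ at power $P$ give minimum mean squared error estimates $\hat\xi_{k,t}$ with error variance $\nu^2=1/(1+KnP)$. Use these estimates in (2), and replace $\alpha$ by $\alpha/\sqrt{1-\nu^2}$. The law of the residuals is unchanged. Given all the estimates, the additional term in (3) is a centered Gaussian variable. With the new $\alpha$, its variance is at most $\alpha^2\nu^2KRQ_\ell^2/4\le\sigma_\ell^2$.

## VI. Numerical Values and Limitations

For $p=1/2$ and $\alpha=1/\sqrt2$, the formula for the absolute moments of a Gaussian variable gives

$$\rho=\frac{\Gamma(3/4)}{\sqrt\pi}\;{}_1F_1\Big(-\frac14;\frac12;-1\Big)\approx0.69137\times1.39927<0.9675 . \tag{14}$$

Hence $\gamma(1/2)>0.033$, which gives $\tau(1/2)<23$ and $\tau(c)<31$ for all $c$.

These constants are large. The results describe how aggregation scales with $K$, and we claim no gain for the 10 to 20 devices simulated in [1]. The pilots and feedback grow at least linearly with $K$ in each round, so they are amortized only for large models. In the average power design, a device occasionally transmits far above $P$. The peak power design avoids this at a polylogarithmic cost in bandwidth. Finally, Theorem 1(b) does not cover polynomially many antennas, or codes that span polynomially many channel uses. We do not determine the optimal latency in those cases.

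## VII. Conclusion

Under independent Rayleigh fading and error-free feedback, over-the-air aggregation remains scalable at any fixed SNR when the devices know only their past channels. A fixed receive beamformer and a modulo residual at each device give error $K^{-c}$ in $(\tau(c)+o(1))\ln K$ rounds. No scheme with subpolynomially many antennas and jointly coded channel uses has a smaller leading term. The same scheme reproduces ideal fixed-point FL with high probability.

## Appendix A: Proof of Proposition 1

Since $|[z]_Q|\le|z|$ and $|s_k|\le1$, (2) gives

$$|r^\ell_{k,t}|\le\Pi_{k,t}:=\prod_{i=1}^t|1-\alpha\xi_{k,i}|$$

for every lane and every input. By independence, $\mathbb E\,\Pi_{k,t}^p=\rho^t$. This proves the moment bound.

Subadditivity of $z^p$ and Markov's inequality give

$$\Pr\Big(\sum_k\Pi_{k,R}\ge\frac{Q_{L+1}}8\Big)\le M\rho^R\Big(\frac8{Q_{L+1}}\Big)^p .$$

This event depends only on the channels. The Gaussian term in (3) has magnitude at least $Q_{\ell+1}/8$ with probability at most $2\exp(-Q_{\ell+1}^2/(128\sigma_\ell^2))$.

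Outside these events, $|e_\ell|<Q_{\ell+1}/4$ for $1\le\ell\le L$. The same inequality holds for $e_0:=-\Sigma$, because $Q_1>4M$.

We show by induction that $\hat\Sigma_\ell=\Sigma+e_\ell$. This holds for $\ell=0$. If it holds for $\ell-1$, then (3) gives $A_\ell-\hat\Sigma_{\ell-1}\equiv e_\ell-e_{\ell-1}$ modulo $Q_\ell$. Since $|e_\ell-e_{\ell-1}|<Q_\ell/2$, the bracket in (5) equals $e_\ell-e_{\ell-1}$, which completes the induction. Hence $|\hat\Sigma_L-\Sigma|<Q_{L+1}/4$. ∎

## Appendix B: Proof of Lemma 2

*1) A random input.* Form $M$ disjoint groups of $h=\lfloor K/M\rfloor$ devices. All devices in group $j$ hold the bit $b_j$, where $b_1,\dots,b_M$ are independent and uniform on $\{0,1\}$. The remaining devices hold $0$.

Let $S=\sum_jb_j$ and $\hat S=K\hat s/h$. We have $\bar s=hS/K$ and $K/h\le2M$. Thus $|\hat s-\bar s|\le\varepsilon$ implies $|\hat S-S|\le2M\varepsilon$. It suffices to bound the probability of the latter event under this random input.

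*2) A bounded output region.* Identify the received signals with a vector $Y\in\mathbb R^d$, where $d=2NBR$. The channels of a round have zero mean, are mutually independent, and are independent of the inputs of that round. Therefore $\mathbb E\|Y\|^2\le\frac d2(1+KP)$. Let

$$\mathcal Y=\big\{y:\|y\|^2\le\tfrac d2K(1+KP)\big\}.$$

By Markov's inequality, $\Pr(Y\notin\mathcal Y)\le1/K$. A ball of radius $\sqrt{d\Lambda}$ in $\mathbb R^d$ has volume at most $(2\pi e\Lambda)^{d/2}$. Hence

$$\pi^{-d/2}\,\mathrm{vol}(\mathcal Y)\le e^V. \tag{15}$$

From now on, we fix the shared randomness. The bounds below hold for each of its values.

*3) Fourier representation.* Let $G$ denote all the channels, and let $G_{<t}$ denote those before round $t$. For $y\in\mathbb R^d$, let $m_j(b_j;y,G)\in\mathbb R^d$ be the contribution of group $j$ to (1) when the encoders are fed the past of $y$. Its round-$t$ block is

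$$\sum_{k\in\text{group }j}\mathbf g_{k,t}\,\mathbf x_{k,t}(b_j,y_{<t},G_{<t})^{\mathsf T}.$$

Define $m_0(y,G)$ in the same way for the remaining devices. By the chain rule over the rounds, the density of $Y$ given $(b,G)$ is

$$f(y\mid b,G)=\pi^{-d/2}\exp\Big(-\Big\|y-m_0(y,G)-\sum_{j=1}^M m_j(b_j;y,G)\Big\|^2\Big).$$

For $\lambda\sim\mathcal N(0,\mathbf I_d/(2\pi^2))$, we have $e^{-\|z\|^2}=\mathbb E_\lambda e^{2\pi i\langle\lambda,z\rangle}$. Define

$$F(\omega;y,G)=\mathbb E_b\big[e^{2\pi i\omega S}f(y\mid b,G)\big].$$

For fixed $(\lambda,y,G)$, the expectation over $b$ factorizes over the groups. Therefore

$$|F(\omega;y,G)|\le\pi^{-d/2}\,\mathbb E_\lambda\prod_{j=1}^M|\cos\pi(\omega-\theta_j)|, \tag{16}$$

where $\theta_j=\langle\lambda,\,m_j(1;y,G)-m_j(0;y,G)\rangle$.

*4) Reduction to the control problem.* Fix $(\lambda,y)$, and let $G$ have its unconditional law. Write $\theta_j=\sum_t\theta_{j,t}$ according to the rounds. The term $\theta_{j,t}$ is a real-linear function of the round-$t$ channels of group $j$, with coefficients determined by $G_{<t}$. Given $G_{<t}$, the variables $\theta_{1,t},\dots,\theta_{M,t}$ are thus independent centered Gaussians.

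Let $q_{j,t}=\omega-\sum_{i\le t}\theta_{j,i}$. All the factors below are positive, so (10) gives

$$\mathbb E\Big[\prod_j\big(1-2J_{R-t}(q_{j,t})\big)\,\Big|\,G_{<t}\Big]\le\prod_j\big(1-2J_{R-t+1}(q_{j,t-1})\big).$$

Also, $|\cos\pi z|\le1-\frac12\sin^2\pi z\le1-2J_0(z)$. Iterating from $t=R$ down to $t=1$ and using (16), we obtain

$$\mathbb E_G|F(\omega;y,G)|\le\pi^{-d/2}\big(1-2J_R(\omega)\big)^M\le\pi^{-d/2}e^{-2MJ_R(\omega)}. \tag{17}$$

Without feedback, the $\theta_j$ are themselves independent centered Gaussians. A single step then gives (17) with $J_1$.

*5) Inversion.* Let $f(y\mid G)=\mathbb E_bf(y\mid b,G)$, and note that $|F|\le f(y\mid G)$. For every integer $s$,

$$\begin{aligned}
\mathbb E_b\big[\mathbf 1\{S=s\}f(y\mid b,G)\big]&=\int_{-1/2}^{1/2}e^{-2\pi i\omega s}F(\omega;y,G)\,d\omega\\
&\le2\omega_0f(y\mid G)+\int_{\omega_0\le|\omega|\le1/2}|F(\omega;y,G)|\,d\omega .
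\end{aligned}$$

At most $4M\varepsilon+1$ integers lie within $2M\varepsilon$ of $\hat S(y,G)$. Sum over these integers, integrate over $y\in\mathcal Y$, and average over $G$. By (15) and (17), the result is at most $(4M\varepsilon+1)(2\omega_0+e^{V-2M\bar J})$. Adding $\Pr(Y\notin\mathcal Y)$ gives (11). ∎

## Appendix C: Proof of Lemma 3

*1) A potential function.* For $x\ge0$ and $0\le p\le2$, define

$$\psi(x)=\sup_{0\le p\le2}\{px+\gamma(p)\},\qquad\hat\gamma(p)=\inf_{x\ge0}\{\psi(x)-px\}.$$

The function $\hat\gamma$ is finite, concave, nonincreasing, and upper semicontinuous. It satisfies $\hat\gamma\ge\gamma$.

Choose $H>162^2$, and then $A>0$, so large that

$$\big(1-162/\sqrt H\big)\,e^{-(\ln H)^2/(2A)}\ge e^{-\eta}. \tag{18}$$

Let $y_0=\ln(4(H+1)H^3)$. For $y\in\mathbb R$, define

$$U_t(y)=\max_{0\le p\le2}\Big\{p(y-y_0)+t\hat\gamma(p)-\frac A2p^2\Big\}.$$

This function is nondecreasing in $y$. Let $q$ be the maximizer at $(t,y)$. The objective is $A$-strongly concave in $p$, so for every $y'$,

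$$U_t(y')\le U_t(y)+q(y'-y)+\frac{(y'-y)^2}{2A}. \tag{19}$$

Using $p=q$ in the definition of $U_{t+1}$ gives

$$U_{t+1}(y)\ge U_t(y)+\gamma(q). \tag{20}$$

If $y\le y_0$, the objective is decreasing in $p$, and so $q=0$.

Set $\Phi_t(r)=\exp(-U_t(\ln(1/\|r\|_{\mathbb T})))$, with $\Phi_t=0$ at the integers. We will prove that, for all $r$ and all $u\ge0$,

$$\mathbb E\,\Phi_t(r-u\xi)\ge e^{-\eta}\,\Phi_{t+1}(r). \tag{21}$$

This is trivial when $r$ is an integer. By periodicity and symmetry, we may assume $0<r\le1/2$. Put $y=\ln(1/r)$ and $\alpha=u/r$, and define

$$X=|1-\alpha\xi|,\qquad X'=\|r-u\xi\|_{\mathbb T}/r\le X .$$

On the event $X'\ge1/H$, apply (19) with $y'=y-\ln\min\{X',H\}$, for which $|y'-y|\le\ln H$. Since $U_t$ is nondecreasing, we obtain

$$\frac{\mathbb E\,\Phi_t(r-u\xi)}{\Phi_t(r)}\ge e^{-(\ln H)^2/(2A)}\Big(\mathbb E\min\{X',H\}^q-\Pr(X'<1/H)\Big). \tag{22}$$

*2) Three estimates.* If $u=0$, then $X=X'=1$, and (23)–(25) below are immediate. Let $u>0$.

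First, $X'<1/H$ means that $u\xi$ is within $r/H$ of a point $z\in r+\mathbb Z$. Every such point has $|z|\ge r$. Compare its neighborhood with the interval on the same side of the origin whose absolute values lie in $(|z|-r,\,|z|-r/2)$. These intervals are disjoint, have length $r/2$, and carry larger Gaussian density than the corresponding neighborhoods. Hence

$$\Pr(X'<1/H)\le4/H. \tag{23}$$

Second, suppose $y>y_0$, so that $(H+1)r\le1/2$. The variables $\min\{X',H\}$ and $\min\{X,H\}$ can differ only if $r-u\xi$ is within $Hr$ of a nonzero integer. In that case, $u\xi$ is within $(H+1)r$ of a nonzero integer $z$. The same comparison, now with the intervals $(|z|-1,\,|z|-1/2)$, bounds the probability of this event by $4(H+1)r\le H^{-3}$. Since $q\le2$,

$$\mathbb E\min\{X',H\}^q\ge\mathbb E\min\{X,H\}^q-1/H. \tag{24}$$

For $y\le y_0$, (24) holds because $q=0$.

Third, we claim that

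$$\mathbb E\min\{X,H\}^q\ge e^{-\gamma(q)}-76/\sqrt H. \tag{25}$$

If $\alpha\ge\sqrt H$, then $\Pr(X<1)\le2/(\alpha\sqrt{2\pi})\le1/\sqrt H$, and (25) follows from $e^{-\gamma(q)}\le1$. If $\alpha<\sqrt H$, then

$$\mathbb EX^6=1+15\alpha^2+45\alpha^4+15\alpha^6\le76H^3 .$$

Truncation at $H$ therefore lowers $\mathbb EX^q$ by at most $\mathbb E[X^2\mathbf 1\{X>H\}]\le76/H$. Since $\mathbb EX^q\ge e^{-\gamma(q)}$, (25) follows.

*3) Conclusion.* By (23)–(25) and Lemma 1, the bracket in (22) is at least

$$e^{-\gamma(q)}-81/\sqrt H\ge e^{-\gamma(q)}\big(1-162/\sqrt H\big).$$

Together with (18) and (20), this proves (21).

Taking $p=2$ in the definition of $U_0$ gives $J_0\ge C_\eta\Phi_0$, where $C_\eta=e^{-2y_0-2A}$. By (10), (21), and induction, $J_R\ge C_\eta e^{-\eta R}\Phi_R$. Finally, for $y\ge0$,

$$U_R(y)\le\max_p\{py+R\hat\gamma(p)\}\le R\,\psi(y/R)=\sup_p\{py+R\gamma(p)\}.$$

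Substituting $y=\ln(1/|r|)$ gives (12). ∎

## Appendix D: Proof of Theorem 1

Let $\varepsilon=K^{-c}$, $\kappa=\min\{2c,1\}$, and $x=\kappa-\min\{c,1\}$. Then $0\le x\le\kappa/2$, with $x>0$ exactly when $c<1$. In this notation, (6) reads

$$\tau(c)=\inf_{0<p<1}\frac{\kappa-px}{\gamma(p)}. \tag{26}$$

*Part (a).* Choose $p\in(0,1)$ and $\alpha$ such that $\rho<1$ and $(\kappa-px)/\ln(1/\rho)\le(1+\beta/2)\tau(c)$. Since $\kappa-px>0$, the stated $R$ gives

$$K^{\kappa-px+o(1)}\rho^R\to0. \tag{27}$$

Suppose first that $c<1$. Select $M=\min\{K,\lceil K^{2c}\ln K\rceil\}$ participants uniformly without replacement. If $M<K$, their average is an unbiased estimate of $\bar s$ with variance at most $1/M$. In all cases, it is within $\varepsilon/2$ of $\bar s$ except with probability at most $4/\ln K$.

Set $Q_{L+1}=2M\varepsilon$ and $\hat s=\hat\Sigma_L/M$. Outside the event in (7), $\hat s$ is within $\varepsilon/2$ of the participants' average. We have $M=K^{\kappa+o(1)}$ and $Q_{L+1}=K^{x+o(1)}$, so the first term in (7) vanishes by (27). It remains to bound the noise term.

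- In the peak power design, $L=O(\log K)$ lanes give $Q_1>4M$. With $n=\lceil128\alpha^2R\ln K/P\rceil$, (8) is at most $2L/K$. Thus $B=O(\log^3K)$.
- In the average power design, $\ln Q_1=(1-p/4)^{-L}\ln Q_{L+1}$. Since $x>0$, a constant $L$ gives $Q_1>4M$ for large $K$. The bound (9) vanishes, and $B=L=O(1)$.

Now suppose that $c\ge1$, so that $\kappa=1$ and $x=0$. Represent $(s_k+1)/2$ with $W=\lceil\log_2(2/\varepsilon)\rceil$ binary digits. This changes $\bar s$ by at most $\varepsilon$. Compute each of the $W$ digit sums by the peak power design, with (13) and the same $n$ as above. All of them are exact except with probability at most $4^pK\rho^R+2LW/K$, which vanishes by (27). Here $B=WLn=O(\log^4K)$.

*Part (b).* Suppose first that $c<1$. Set

$$\mu=\min\{\beta\kappa/12,\;x/4\},\qquad M=\lceil K^{\kappa-4\mu}\rceil,\qquad\omega_0=K^{-x+3\mu}.$$

Since $\kappa-x=c$ and $x\ge4\mu$,

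$$(4M\varepsilon+1)\,\omega_0=O(K^{-\mu}). \tag{28}$$

For $0\le p<1$, (26) and the bound on $R$ give $R\gamma(p)\le(1-\beta)(\kappa-px)\ln K$. Since $\kappa-px\ge\kappa/2$,

$$M\omega_0^p\,e^{-\gamma(p)R}\ge K^{\beta(\kappa-px)-4\mu}\ge K^{2\mu}.$$

For $1\le p\le2$, we have $\gamma(p)=0$, and

$$M\omega_0^p\ge M\omega_0^2\ge K^{\kappa-2x+2\mu}\ge K^{2\mu}.$$

Apply Lemma 3 with $\eta=\mu/\tau(c)$, so that $e^{-\eta R}\ge K^{-\mu}$. The right side of (12) is nondecreasing in $|r|$. Hence $M\bar J\ge C_\eta K^{\mu}$. The hypotheses give $V=K^{o(1)}$. Together with (28), this shows that the right side of (11) tends to zero.

Finally, let $c\ge1$ and put $c'=1-\beta/2$. Since $1-p(1-c')\ge c'$, (26) gives $\tau(c')\ge c'\tau(c)$. Therefore

$$R\le\frac{1-\beta}{1-\beta/2}\,\tau(c')\ln K .$$

The preceding case applies to $c'$. An estimate within $K^{-c}$ is also within $K^{-c'}$, so the claim follows. ∎

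## Appendix E: Proofs of Corollaries 1 and 2

*Corollary 1.* The upper bound is Theorem 1(a). If $BR\le\frac12\tau(c)\ln K$, then the hypotheses of Theorem 1(b) hold with $\beta=1/2$. This gives the lower bound.

For a scheme without feedback, apply Lemma 2 with $J_1$, $M=\lfloor K^c\rfloor$, and $\omega_0=1/100$. By Lemmas 1 and 3, $\bar J$ is at least a positive absolute constant. Since $4M\varepsilon+1\le5$, (11) gives

$$\frac12\le\frac1K+\frac1{10}+5e^{V-2M\bar J}.$$

Hence $V=\Omega(K^c)$, and so $BR=\Omega(K^c/\log K)$. ∎

*Corollary 2.* Take $p=1/2$. By (14), $\rho^R\le e^{-R/31}\le\delta/(4KT)$.

Condition on the past and on the local updates of one global iteration. Its channels and noise are independent of these. By Proposition 1, (8), and (13), all $WD$ bit sums of the iteration are exact except with probability at most

$$2K\rho^R+2LWD\,e^{-Pn/(64R)}\le\frac\delta{2T}+\frac\delta{2T}.$$

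A union bound over the $T$ iterations shows that every aggregate is exact with probability at least $1-\delta$. On this event, by induction over the iterations, the global models equal those of the error-free run with the same training randomness. ∎
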